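# Near-optimal safe control via a Euclidean Bellman operator

Claude

*Autonomous unpublished manuscript*

## Abstract

Achab and Neu (2021) asked how dynamic programming can single out the safest of the optimal policies of a Markov decision process (MDP). Their rule optimizes a recursive surrogate of the average value-at-risk (AVaR), and requires all actions to be optimal in expectation. We determine how well the task can be done for the *true* AVaR, in *any* finite discounted MDP.

Define the risk premium of a policy as the gap between the optimal expected return and the AVaR of its return, in units of the range of returns. We introduce a Bellman operator on the original state space whose greedy policy has premium $O(D\log(e/D))$ whenever some history-dependent policy has premium $D$. One stationary deterministic policy achieves this at all states and all risk levels, with a constant that depends only on the level. We prove that no stationary policy can guarantee a better order at all states. By comparison, variance minimization guarantees only order $\sqrt D$, and the two-atom rule can incur a constant premium as $D\to0$.

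## 1. Introduction

Dynamic programming (DP) returns one action per state, and this rule is optimal in expectation wherever the process starts. It is indifferent to risk: a certain return and a gamble with the same mean receive the same value. Achab and Neu (2021) proposed to break such ties with a two-atom distributional Bellman operator. Its fixed point, the Bellman average value-at-risk (BAVaR), is optimized by a stationary deterministic policy.

Two issues remain. The method needs a *balanced* MDP, in which every action is optimal, and its authors identify this as their main limitation. Also, the BAVaR is only an optimistic bound on the true AVaR, so a policy declared safe need not be safe.

Optimizing the true AVaR requires memory. Bäuerle and Ott (2011) add the accumulated reward to the state, and Muni et al. (2026) give a recent discretized method of this type. Chow et al. (2015) add the risk level instead, which can yield suboptimal policies (Hau et al., 2023; Godbout and Durand, 2025). These methods do not bound what is lost by staying in the original state space.

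Criteria that avoid such an augmentation include the variance among optimal policies (Jaquette, 1973; Sobel, 1982), entropic risk (Howard and Matheson, 1972) and nested risk measures (Ruszczyński, 2010). Iancu et al. (2015) compare nested and static risk measures multiplicatively, for nonnegative costs. For tie-breaking, however, all candidates share the same mean, so the comparison has to concern the deviation from that mean.

This leaves the following question: *how close can a stationary policy come to the least risky of all policies?* We show that the answer is a logarithmic factor. Let $d=V^*(x)-r(x,a,X')-\gamma V^*(X')$ be the temporal-difference error of the optimal value function, and solve

$$h(x)=\min_a\ \mathbb E\left[\,d+\sqrt{d^2+\Big(\tfrac{h(x)+\gamma h(X')}{2}\Big)^2}\ \Big|\ x,a\right].$$

Write $D^*_\alpha(x)$ for the smallest risk premium at level $\alpha$ over all history-dependent policies.

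- **Upper bound (Theorem 9).** At every $x$ and $\alpha$, the greedy policy has premium at most
$$\frac{24}{\min(\alpha,1-\alpha)}\,D_\alpha^*(x)\log\frac e{D_\alpha^*(x)}.$$
The bound does not involve the discount factor or the size of the MDP, which need not be balanced.
- **Matching lower bound (Theorem 12).** For $\alpha\le1/2$, no stationary policy can improve this guarantee by more than a factor $O(\log(e/\alpha))$, even if it is randomized and tuned to $\alpha$.
- **Known initial state (Theorem 13).** A Markov policy tuned to one initial state can still be forced to lose a factor $\log(1/D^*_\alpha)^{1/2-o(1)}$.

The analysis draws on several known ideas. A related square-root expression, together with the profile $u\sqrt{\log(1/u)}$, appears in the isoperimetric inequality of Bobkov (1997). Nested square roots also arise in optimal sample allocation (Mukherjee et al., 2022). We use weighted square functions in the style of Garsia (1973) and a pathwise form of the inequality of Davis (1970). Our lower bounds resemble those for online learning with switching costs (see Altschuler and Talwar, 2018). To our knowledge, the operator and the three theorems are new.

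Section 2 gives background and examines existing rules. Section 3 defines the operator, and Section 4 relates its fixed points to the true risk. Section 5 treats control, Section 6 proves the lower bounds, and Section 7 concludes.

**Notations.** We write $z^+=\max(z,0)$ and $z^-=(-z)^+$ for a random variable or real expression $z$. Logarithms are natural. For $u\in[0,1]$, let

$$\varphi(u)=u\sqrt{\log(e/u)},\qquad\psi(u)=u\log(e/u),$$

with $\varphi(0)=\psi(0)=0$. Both are increasing bijections of $[0,1]$. Since $\varphi(u)\ge u$, we have $\varphi\circ\varphi\le\psi$.

## 2. Background

### 2.1 Markov decision process

Consider an MDP $(\mathcal X,\mathcal A,P,r,\gamma)$ with finite state and action spaces, real rewards $r(x,a,x')$ and $0\le\gamma<1$. A *policy* may be randomized and history-dependent, and $\Pi$ denotes the set of stationary Markovian policies. The return is $G=\sum_t\gamma^tr(X_t,A_t,X_{t+1})$, and $V^*(x)$ is its largest expectation from $x$. Set

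$$d(x,a,x')=V^*(x)-r(x,a,x')-\gamma V^*(x').$$

By the Bellman optimality equation, $\sum_{x'}P(x'|x,a)\,d(x,a,x')\ge0$. The MDP is *balanced* if equality holds for all $(x,a)$.

The *range* $R(x)$ is the difference between the largest and smallest returns of feasible trajectories from $x$. For rewards in $[0,1]$, it is at most $1/(1-\gamma)$. Normalized quantities are considered only at states with $R(x)>0$, since other states carry no risk.

### 2.2 Risk premium and shortfall

For $\alpha\in(0,1)$, let $\mathrm{AVaR}_\alpha(G)$ be the mean of the lowest $\alpha$-fraction of $G$. For a policy $\pi$ started at $x$, put $S=V^*(x)-G$, so that $\mathbb ES\ge0$. The *risk premium* and the *shortfall* of $\pi$ are

$$D^\pi_\alpha(x)=\frac{V^*(x)-\mathrm{AVaR}_\alpha(G)}{R(x)},\qquad\delta^\pi(x)=\frac{\mathbb ES^+}{R(x)}.$$

Both lie in $[0,1]$. Their infima over all policies are denoted by $D^*_\alpha(x)$ and $\delta^*(x)$. Minimizing the premium is the same as maximizing the AVaR.

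**Lemma 1 (Premium vs. shortfall).** *Let $\beta=\min(\alpha,1-\alpha)$.*

*(i) We have $\frac\beta\alpha\,\delta^\pi(x)\le D^\pi_\alpha(x)\le\frac1\alpha\,\delta^\pi(x)$.*

*(ii) If $\mathbb P(B)\le\alpha$, then $R(x)D^\pi_\alpha(x)\ge\frac{1-\alpha}\alpha\,\mathbb E[S\mathbf 1_B]$.*

*Proof.* The dual representation of the AVaR (Föllmer and Schied, 2016) reads

$$R(x)D^\pi_\alpha(x)=\max\{\mathbb E[\xi S]:\ 0\le\xi\le1/\alpha,\ \mathbb E\xi=1\}.$$

This gives the upper bound. If $0\le c\le(1-\alpha)/\alpha$ and $c\,\mathbb P(B)\le1$, then $\xi=1+c(\mathbf 1_B-\mathbb P(B))$ is feasible, and $\mathbb E[\xi S]\ge c\,\mathbb E[S\mathbf 1_B]$. Take $B=\{S>0\}$ and $c=\beta/\alpha$ for (i), and $c=(1-\alpha)/\alpha$ for (ii). ∎

### 2.3 Existing tie-breaking rules

Consider a balanced MDP and $\alpha=1/2$. The two atoms of the safe rule of Achab and Neu at state $x$ have the form $V^*(x)\pm b(x)$ with $b\ge0$. We have $\mathrm{AVaR}_{1/2}(Z)=\mathbb EZ-\min_\theta\mathbb E|Z-\theta|$ and $|y+z|+|y-z|=2\max(|y|,|z|)$. Their fixed point equation therefore becomes

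$$b(x)=\min_a\min_\theta\sum_{x'}P(x'|x,a)\max\big(|d(x,a,x')-\theta|,\ \gamma b(x')\big).\tag{1}$$

Because of the maximum, small shocks never add up.

All our counterexamples are *layered*: each transition goes from a level $j$ either to level $j-1$ or to an absorbing state with no further reward. We describe them with undiscounted rewards. Multiplying the rewards at level $j$ by $\gamma^j$ gives a discounted MDP with the same normalized quantities, for any $\gamma\in(0,1)$.

**Example 2 (Three rules and their failures).** In each case the initial state offers two options of mean zero, and its range is 1. Let $\varepsilon$ be small, and let $\eta<\varepsilon$ be such that $1/(2\eta)$ is an integer.

(i) *Two atoms.* The options are a fair coin paying $\pm\varepsilon$, and a random walk with steps $\pm\eta$ absorbed at $\pm1/2$. The walk runs long enough to be absorbed with probability at least $1/2$. Induction in (1), with $\theta=0$, gives $b\le\eta$ along the walk, so the rule prefers it. Its shortfall is at least $1/8$, whereas $\delta^*\le\varepsilon/2$.

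(ii) *Nested $\mathrm{AVaR}_{1/2}$.* The options are a coin paying $\pm1/4$, and $1/(2\eta)$ independent steps $\pm\eta$. Their nested values are $-1/4$ and $-1/2$. The rule takes the coin, with shortfall $1/8$, whereas $\delta^*\le\sqrt\eta$.

(iii) *Variance or entropic risk.* The options are a coin paying $\pm\sqrt\varepsilon/2$, and a lottery paying $\pm1/2$ with probability $\varepsilon$ each and 0 otherwise. Both are symmetric, and the coin has smaller even moments of every positive order. The variance and every risk-averse entropic criterion thus prefer it. Its shortfall is $\sqrt\varepsilon/4$, whereas $\delta^*\le\varepsilon/2$.

For variance minimization in balanced MDPs, the square root is the exact order. Indeed, $(2\delta^\pi)^2\le\mathbb ES^2/R^2\le2\delta^\pi$ for every policy.

## 3. Risk-sensitive dynamic programming with a Euclidean norm

We modify (1) in three ways. The maximum becomes a Euclidean norm, so that shocks accumulate. The next value is averaged with the current one. Finally, a linear term charges for actions that lose in expectation.

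**Definition 3 (Euclidean Bellman operators).** For $h:\mathcal X\to[0,\infty)$, let

$$(\mathcal T_ah)(x)=\sum_{x'}P(x'|x,a)\left[d(x,a,x')+\sqrt{d(x,a,x')^2+\Big(\frac{h(x)+\gamma h(x')}2\Big)^2}\,\right].$$

For $\pi\in\Pi$, set $(\mathcal T^\pi h)(x)=\sum_a\pi(a|x)(\mathcal T_ah)(x)$. Set also $\mathcal T^{\rm safe}h=\min_a\mathcal T_ah$ and $\mathcal T^{\rm risky}h=\max_a\mathcal T_ah$.

> **Algorithm 1: Euclidean value iteration (safe mode).**
> 1. Compute $V^*$ and $d$, and set $h=0$.
> 2. Repeat $h\leftarrow\mathcal T^{\rm safe}h$.
> 3. In each state $x$, return an action minimizing $(\mathcal T_ah)(x)$.

An iteration costs $O(|\mathcal X|^2|\mathcal A|)$ operations, as in classical value iteration. The algorithm has no risk parameter.

**Proposition 4 (Properties of the operators).**

*(i) Each operator maps $[0,\infty)^{\mathcal X}$ to itself, is monotone, and is a $\frac{1+\gamma}2$-contraction in sup norm. We denote the unique fixed points by $h^\pi$, $h^{\rm safe}$ and $h^{\rm risky}$.*

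*(ii) Let $\pi_{\rm s}$ and $\pi_{\rm r}$ be deterministic policies attaining the minimum in $\mathcal T^{\rm safe}h^{\rm safe}$ and the maximum in $\mathcal T^{\rm risky}h^{\rm risky}$. Then $h^{\pi_{\rm s}}=h^{\rm safe}$ and $h^{\pi_{\rm r}}=h^{\rm risky}$.*

*(iii) If Algorithm 1 stops with $\|h-h^{\rm safe}\|_\infty\le\varepsilon$, its output $\pi$ satisfies $\|h^\pi-h^{\rm safe}\|_\infty\le4\varepsilon/(1-\gamma)$.*

*Proof.* (i) On $[0,\infty)$, the map $m\mapsto d+\sqrt{d^2+m^2}$ is nonnegative, nondecreasing and 1-Lipschitz.

(ii) This follows from uniqueness of the fixed points.

(iii) Since $\mathcal T^\pi h=\mathcal T^{\rm safe}h$, we have $\|\mathcal T^\pi h^{\rm safe}-h^{\rm safe}\|_\infty\le2\varepsilon$. Divide by $1-\frac{1+\gamma}2$. ∎

**Example 5.** In the two-state MDP of Achab and Neu, with $\gamma=1/2$, action $a_1$ has $d=0$ and action $a_2$ has $d=\pm1/2$ with equal probabilities. Hence $h^{\rm safe}=0$, attained by $a_1$. The risky fixed point solves $h^2=\frac14+(\frac34h)^2$, so $h^{\rm risky}=2/\sqrt7$, attained by $a_2$.

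The operator also has a robust reading, because

$$\sqrt{d^2+m^2}=\max_{0\le\omega\le1}\big(\sqrt{1-\omega^2}\,|d|+\omega m\big).$$

An adversary collects a fraction $\sqrt{1-\omega^2}$ of each shock and survives with probability $\omega$. The maximum in (1) corresponds to $\omega\in\{0,1\}$, that is, to an adversary who can collect only one shock.

## 4. From the fixed point to the true risk

We now show that $h^\pi$ determines the shortfall up to the square root of a logarithm in each direction.

Fix an initial state $x$, any policy and any function $h\ge0$. Let $\mathbb E_t$ denote expectation given $(X_0,A_0,\dots,X_t)$, and define

$$d_t=\gamma^td(X_t,A_t,X_{t+1}),\qquad S_t=\sum_{k<t}d_k,\qquad H_t=\gamma^th(X_t).$$

Then $(S_t)$ is a submartingale with $S_0=0$ and limit $S$. Both $d_t$ and $H_t$ are uniformly $O(\gamma^t)$, which justifies all limits below. Moreover $|S_t|\le R(x)$, because $V^*(x)$ and $V^*(x)-S_t$ are both averages of feasible returns from $x$.

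For any process, write $\bar H_t=(H_t+H_{t+1})/2$. By homogeneity,

$$\mathbb E_t\Big[d_t+\sqrt{d_t^2+\bar H_t^2}\Big]=\gamma^t\,\mathbb E_t\big[(\mathcal T_{A_t}h)(X_t)\big].\tag{2}$$

A nonnegative adapted process $H$ is a *subsolution* if $H_t$ is at most the left side of (2) for all $t$. It is a *supersolution* if the reverse inequalities hold. Both notions are preserved when $(S_t)$ and $(H_t)$ are divided by the same positive constant.

### 4.1 Small risk implies a small value

**Lemma 6 (Subsolutions).** *If $|S_t|\le1$ for all $t$ and $H$ is a subsolution, then $H_0\le8\varphi(\delta)$, where $\delta=\mathbb ES^+$.*

*Proof.* *Step 1: a weighted square function.* For $c>0$, let

$$Z_t=c+2\,\mathbb E_tS^+-S_t.$$

This is a supermartingale with $Z_0=c+2\delta$. Since $S_t^+\le\mathbb E_tS^+$, we have $Z_t\ge c+|S_t|$.

Let $f(s)=(c+|s|)\log(1+|s|/c)-|s|$ and $\ell=\log(1+1/c)$. Then $f(0)=0$ and $f''(s)=1/(c+|s|)$. On $[-1,1]$ we have $|f'|\le\ell$, and hence $f(s)\le\ell|s|$. Taylor's formula, followed by Jensen's inequality for the density $2(1-u)$, gives

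$$f(S_{t+1})-f(S_t)-f'(S_t)d_t\ \ge\ d_t^2\int_0^1\frac{(1-u)\,du}{(1-u)Z_t+uZ_{t+1}}\ \ge\ \frac{d_t^2/2}{\frac23Z_t+\frac13Z_{t+1}}\ \ge\ \frac{3d_t^2}{8\bar Z_t}.$$

Since $\mathbb E_td_t\ge0$, we have $-\mathbb E[f'(S_t)d_t]\le\ell\,\mathbb Ed_t$. Summing over $t$,

$$\mathbb E\sum_t\frac{d_t^2}{\bar Z_t}\le\frac83\,\ell\,\big(\mathbb E|S|+\mathbb ES\big)=\frac{16}3\,\ell\delta.\tag{3}$$

*Step 2: a supersolution.* Define the nonnegative processes

$$Y_t=2\,\mathbb E_t[S-S_t],\qquad W_t=2\,\mathbb E_t\sum_{k\ge t}\frac{d_k^2}{\bar Z_k},\qquad K_t=Y_t+\sqrt{Z_tW_t}.$$

They satisfy

$$\mathbb E_t[d_t+\bar Y_t]=Y_t,\qquad\mathbb E_t[\bar W_t+d_t^2/\bar Z_t]=W_t,\qquad\mathbb E_t\bar Z_t\le Z_t.$$

By concavity of the geometric mean, $\bar K_t\le\bar Y_t+\sqrt{\bar Z_t\bar W_t}$. Therefore

$$\sqrt{d_t^2+\bar K_t^2}\le\bar Y_t+\sqrt{\bar Z_t\big(\bar W_t+d_t^2/\bar Z_t\big)}.$$

Add $d_t$, apply $\mathbb E_t$ and use the Cauchy–Schwarz inequality. The right side is then at most $Y_t+\sqrt{Z_tW_t}=K_t$, so $K$ is a supersolution.

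*Step 3: comparison.* Let $U_t=(H_t-K_t)^+$. As $m\mapsto\sqrt{d_t^2+m^2}$ is nondecreasing and 1-Lipschitz, we get $U_t\le\mathbb E_t\bar U_t$, that is, $U_t\le\mathbb E_tU_{t+1}$. Since $U_t\le H_t\to0$ uniformly, $U_0=0$. By (3),

$$H_0\le K_0\le2\delta+\sqrt{\tfrac{32}3(c+2\delta)\,\ell\delta}.$$

This proves the claim if $\delta=0$. Otherwise take $c=\delta$, so that $\ell\le\log(e/\delta)$ and $H_0\le(2+\sqrt{32})\varphi(\delta)\le8\varphi(\delta)$. ∎

The average in Definition 3 is needed for this lemma. Consider $n$ rounds of double-or-nothing with initial stake $2^{-n}$, for which $\delta\le2^{-n}$. The recursion $H_t=\mathbb E_t\sqrt{d_t^2+H_{t+1}^2}$ would give $H_0\ge n2^{-n-1}$, losing a full logarithm.

### 4.2 A small value implies small risk

**Lemma 7 (Supersolutions).** *If $H$ is a supersolution and $H_t\le8$ for all $t$, then $\mathbb ES^+\le24\,\varphi(H_0/8)$.*

*Proof.* Let $c_t=\sqrt{d_t^2+\bar H_t^2}-\bar H_t\ge0$ and $C=\sum_tc_t$. The hypothesis reads

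$$H_t-\mathbb E_tH_{t+1}\ge2\,\mathbb E_t[d_t+c_t].$$

Hence $H$ is a supermartingale, and

$$\mathbb ES+\mathbb EC\le H_0/2.\tag{4}$$

If $H_0=0$, then $H$ and $C$ vanish, and so does $S$. Otherwise, let $H^*=\sup_tH_t$ and $L=\log(8e/H_0)\ge1$. The maximal inequality $\mathbb P(H^*>\lambda)\le H_0/\lambda$ gives

$$\mathbb EH^*\le H_0+\int_{H_0}^8\frac{H_0}\lambda\,d\lambda=H_0L.$$

Let $q=\sum_td_t^2$. As $d_t^2=c_t^2+2c_t\bar H_t$, we have $q\le C^2+2CH^*$. By the Cauchy–Schwarz inequality and (4),

$$\mathbb E\sqrt q\le\mathbb EC+\sqrt{2\,\mathbb EC\ \mathbb EH^*}\le\mathbb EC+H_0\sqrt L.$$

Lemma 14 in Appendix A states that $\mathbb E|S|\le\mathbb ES+4\,\mathbb E\sqrt q$. Using (4) again,

$$\mathbb ES^+=\tfrac12\big(\mathbb E|S|+\mathbb ES\big)\le\mathbb ES+2\,\mathbb EC+2H_0\sqrt L\le3H_0\sqrt L=24\,\varphi(H_0/8).\qquad∎$$

**Theorem 8 (Two-sided risk certificate).** *For every $\pi\in\Pi$ and every state $x$,*

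$$\frac{h^\pi(x)}{8R(x)}\le\varphi\big(\delta^\pi(x)\big)\qquad\text{and}\qquad\delta^\pi(x)\le24\,\varphi\Big(\frac{h^\pi(x)}{8R(x)}\Big).$$

*Proof.* By (2), the process $H_t=\gamma^th^\pi(X_t)$ is both a subsolution and a supersolution under $\pi$. After division by $R(x)$, Lemma 6 gives the first inequality.

In particular, $h^\pi\le8R$ at every state. At states with $R=0$, this is the case $\delta=0$ of the lemma. Any feasible continuation from $X_t$ extends the observed trajectory, so $\gamma^tR(X_t)\le R(x)$. Thus, along every feasible trajectory,

$$\gamma^th^\pi(X_t)\le8R(x).\tag{5}$$

Lemma 7 now gives the second inequality. ∎

## 5. Safe or risky control in general MDPs

The two lemmas hold under arbitrary policies. This lets us compare the greedy policies of Proposition 4 with history-dependent competitors.

**Theorem 9 (Near-optimal safe and risky control).** *Consider any finite discounted MDP. For every state $x$, every $\alpha\in(0,1)$ and every history-dependent randomized policy $\pi$, the following hold with $\beta=\min(\alpha,1-\alpha)$.*

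*(i) Safe control:*
$$\delta^{\pi_{\rm s}}(x)\le24\,\psi\big(\delta^\pi(x)\big)\qquad\text{and}\qquad D^{\pi_{\rm s}}_\alpha(x)\le\frac{24}\beta\,\psi\big(D^\pi_\alpha(x)\big).$$

*(ii) Risky control:*
$$\delta^\pi(x)\le24\,\psi\big(\delta^{\pi_{\rm r}}(x)\big)\qquad\text{and}\qquad D^\pi_\alpha(x)\le\frac{24}\beta\,\psi\big(D^{\pi_{\rm r}}_\alpha(x)\big).$$

*Proof.* We omit the argument $x$.

(i) Since $h^{\rm safe}\le\mathcal T_ah^{\rm safe}$ for every $a$, the process $\gamma^th^{\rm safe}(X_t)$ is a subsolution under $\pi$. Lemma 6 gives $h^{\rm safe}/(8R)\le\varphi(\delta^\pi)$. Theorem 8, applied to $\pi_{\rm s}$, then gives

$$\delta^{\pi_{\rm s}}\le24\,\varphi\big(h^{\rm safe}/(8R)\big)\le24\,\varphi\big(\varphi(\delta^\pi)\big)\le24\,\psi(\delta^\pi).$$

Let $k=\alpha/\beta\ge1$. By Lemma 1, $\delta^\pi\le\min(1,kD^\pi_\alpha)$. Since $\psi$ increases and $\psi(u)/u$ decreases, $\psi(\delta^\pi)\le k\,\psi(D^\pi_\alpha)$. We conclude with $D_\alpha^{\pi_{\rm s}}\le\delta^{\pi_{\rm s}}/\alpha$.

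(ii) The process $\gamma^th^{\rm risky}(X_t)$ is a supersolution under $\pi$. It is at most $8R(x)$, by (5) applied to $\pi_{\rm r}$. Lemma 7 and Theorem 8 give

$$\delta^\pi\le24\,\varphi\big(h^{\rm risky}/(8R)\big)\le24\,\varphi\big(\varphi(\delta^{\pi_{\rm r}})\big).$$

The rest is as in (i). ∎

Since $\psi(u)\le u\log(1/\varepsilon)+\varepsilon$ for every $\varepsilon\in(0,1]$, part (i) implies, in the original units,

$$V^*(x)-\mathrm{AVaR}_\alpha(G^{\pi_{\rm s}})\le\frac{24}\beta\left[\log\frac1\varepsilon\cdot\Big(V^*(x)-\sup_\pi\mathrm{AVaR}_\alpha(G^\pi)\Big)+\varepsilon R(x)\right].$$

In a general MDP, $\pi_{\rm s}$ may give up some expected return to gain safety. For pure tie-breaking, one deletes the suboptimal actions first. The resulting policy is optimal in expectation, and Theorem 9 compares it with all policies that use only optimal actions.

## 6. The logarithm is necessary

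### 6.1 Betting ladders

Both lower bounds use a chain of fair bets in which each change of side adds risk. Let $\sigma$ range over words of length $|\sigma|\le n$ in the alphabet $\{+,-\}$, identified with $\{1,-1\}$. Write $\sigma'$ for $\sigma$ without its last letter.

**Definition 10 (Ladder).** Fix positive *stakes* $w^s_\sigma$, for $s\in\{+,-\}$, such that $w^s_\emptyset=1/2$ and $w^s_\sigma\le w^s_{\sigma'}/2$. The ladder has states $x_\sigma$ and actions $s$. Action $s$ at $x_\sigma$ has two outcomes:

- with probability $w^s_\sigma/w^s_{\sigma'}$, it pays $s(w^s_{\sigma'}-w^s_\sigma)$ and leads to $x_{\sigma'}$;
- otherwise, it pays $-sw^s_\sigma$ and the process ends.

By convention, $w^s_{\emptyset'}=1$ and $x_{\emptyset'}$ is a separate terminal state.

All rewards have mean zero, so the ladder is balanced with $V^*=0$. Rewards at $x_\sigma$ are at most $2^{-|\sigma|}$ in absolute value. Hence $1\le R\le4$ at every nonterminal state, and this will remain true for the entrance states added below.

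**Lemma 11 (Cost of switching).**

*(i) Always playing $s$ from $x_\sigma$ gives $\mathbb EG^-\le w^s_\sigma$. If $s=+$, then also $G\ge-w^+_\sigma$.*

*(ii) For $\pi\in\Pi$, define $J^s_\emptyset=1/2$ and, for each letter $t$,*

$$J^s_{\sigma t}=\frac{w^s_{\sigma t}}{w^s_\sigma}\Big[J_\sigma+\pi(-s|x_\sigma)\,(w^+_\sigma+w^-_\sigma)\Big],\qquad\text{where }J_\sigma=\sum_s\pi(s|x_\sigma)J^s_\sigma.\tag{6}$$

*Then $\mathbb EG^-\ge J_\sigma/8$ under $\pi$ from $x_\sigma$.*

*Proof.* Whenever an action $s$ is chosen at a state $x_\nu$, record the rewards collected so far minus $sw^s_\nu$. This is the return if the second outcome occurs. If $x_{\emptyset'}$ is reached, record the final return as well. This produces a sequence $M_0,\dots,M_\tau$ with $M_\tau=G$.

Repeating the previous action leaves the record unchanged. Switching at $x_\nu$ changes it by $w^+_\nu+w^-_\nu$ in absolute value. Reaching $x_{\emptyset'}$ with action $s$ changes it by $s$.

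(i) Here $G\in\{-sw^s_\sigma,\ s(1-w^s_\sigma)\}$, and $\mathbb EG^-=\mathbb EG^+$. Both claims follow.

(ii) Conditioning on the first step shows that $J_\sigma=\mathbb E\sum_{i<\tau}|M_{i+1}-M_i|$. Given the past, each record is the last with probability at least $1/2$. Hence

$$J_\sigma\le2\,\mathbb E\sum_{i\le\tau}|M_i|\le4\,\mathbb E|G|=8\,\mathbb EG^-.\qquad∎$$

### 6.2 One policy for all states

**Theorem 12 (Matching lower bound).** *Let $\gamma\in(0,1)$, $\alpha\in(0,1/2]$, and let $n\ge80\log(e/\alpha)$ be an integer. There is a balanced MDP with two actions in which, for every $\pi\in\Pi$, some state $x$ and some $\varepsilon\in(0,2^{-n}]$ satisfy*

$$D^*_\alpha(x)\le\varepsilon\qquad\text{and}\qquad D^\pi_\alpha(x)\ge\frac{\psi(\varepsilon)}{240\,\alpha\log(e/\alpha)}.$$

*Proof.* *Step 1: the MDP.* Set $v^\pm_\emptyset=1$, and recursively

$$\rho_\sigma=1+\frac1{2v^+_\sigma}+\frac1{2v^-_\sigma}\in(1,2],\qquad v^t_{\sigma t}=\rho_\sigma v^t_\sigma,\qquad v^{-t}_{\sigma t}=v^{-t}_\sigma.$$

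Take the ladder with stakes $w^s_\sigma=2^{-|\sigma|-1}/v^s_\sigma$.

For each $\sigma$ of length $n$, add two entrance states $e^+_\sigma$ and $e^-_\sigma$. Under either action, they lead to $x_\sigma$ with probability $\alpha$ and end the process otherwise. At $e^+_\sigma$, these outcomes pay $(1-\alpha)w^+_\sigma$ and $-\alpha w^+_\sigma$ respectively. At $e^-_\sigma$, both pay 0.

*Step 2: a bad word.* Fix $\pi$. We claim that for each $k\le n$, some word $\sigma$ of length $k$ has $J^+_\sigma,J^-_\sigma\ge2^{-k-1}$. This holds for $k=0$. Given such a word, choose $t$ with $\pi(-t|x_\sigma)\ge1/2$. By (6),

$$J^{-t}_{\sigma t}\ge\tfrac12J_\sigma\ge2^{-k-2},\qquad J^t_{\sigma t}\ge\frac1{2\rho_\sigma}\Big[2^{-k-1}+\frac{w^+_\sigma+w^-_\sigma}2\Big]=2^{-k-2}.$$

This proves the claim. Fix the resulting word of length $n$, and drop it from the notation. By Lemma 11, the return of $\pi$ from $x_\sigma$ satisfies

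$$\mathbb EG^-\ge2^{-n-1}/8=v^+w^+/8=v^-w^-/8.\tag{7}$$

*Step 3: growth.* Let $v=\max(v^+,\alpha v^-)\ge1$, and follow the prefixes $\nu$ of the word. Appending $+$ raises $v_\nu^+$ by at least $1/2$, so this letter occurs at most $2v$ times.

Appending $-$ raises $v_\nu^-$ by $\frac12+\frac{v_\nu^-}{2v_\nu^+}\ge\frac{v+v_\nu^-}{2v}$. It therefore multiplies $v+v_\nu^-$ by at least $1+\frac1{2v}\ge e^{1/(3v)}$. This quantity stays between $v$ and $v(1+1/\alpha)$, so the letter occurs at most $3v\log(1+1/\alpha)$ times. Altogether,

$$v\ge\frac n{5\log(e/\alpha)}\ge16.$$

*Step 4: the premiums.* By Lemmas 11(i) and 1(i), the two constant policies give

$$RD^*_\alpha(e^+)\le\alpha w^+,\qquad RD^*_\alpha(e^-)\le w^-.$$

For $\pi$, apply Lemma 1(ii) to the event that the ladder is entered and the total return is negative. With (7), this gives

$$RD^\pi_\alpha(e^+)\ge\tfrac12\big(v^+/8-1\big)w^+,\qquad RD^\pi_\alpha(e^-)\ge v^-w^-/16.$$

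If $v=v^+$, take $x=e^+$ and $\varepsilon=\alpha w^+/R(x)$. Otherwise take $x=e^-$ and $\varepsilon=w^-/R(x)$. In both cases,

$$D^*_\alpha(x)\le\varepsilon,\qquad D^\pi_\alpha(x)\ge\frac{v\,\varepsilon}{32\alpha}\ge\frac{n\,\varepsilon}{160\,\alpha\log(e/\alpha)}.$$

Finally, $1\le v^\pm\le2^n$ implies $\alpha4^{-n}/8\le\varepsilon\le2^{-n}$. Hence $\log(e/\varepsilon)\le n/80+n\log4+\log8\le3n/2$, which completes the proof. ∎

Thus, at each fixed level $\alpha\le1/2$, the order $\psi(D^*_\alpha)$ of Theorem 9 is the best that any method returning one stationary policy can guarantee.

### 6.3 A known initial state

In Theorem 12 the bad state depends on the policy. An unbounded loss remains when the initial state is fixed in advance.

**Theorem 13 (Fixed initial state).** *There is an absolute constant $c>0$ with the following property. For every $\gamma\in(0,1)$ and arbitrarily small $\varepsilon>0$, some balanced MDP has a state $x_0$ such that $\delta^*(x_0)\le\varepsilon$ and*

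$$\delta^\pi(x_0)\ge c\,\varepsilon\,\frac{\sqrt{\log(1/\varepsilon)}}{(\log\log(1/\varepsilon))^2}$$

*for every Markov policy $\pi$, even randomized and time-dependent.*

By Lemma 1, the same holds for the premium, up to constants depending on $\alpha$.

*Proof.* For large $\Lambda$, let $\eta=\frac12\log(1+1/\Lambda)$ and $n=\lceil\eta^{-2}\log^4\Lambda\rceil$. Put $f_\sigma=\eta\sum_i\sigma_i$, and take the ladder with stakes $w^s_\sigma=\frac124^{-|\sigma|}e^{-sf_\sigma}$.

For words of length $n$, let $\mu(\sigma)$ be the probability distribution proportional to $|f_\sigma|$, and set

$$u_\sigma=\min_sw^s_\sigma,\qquad u=\Big(\sum_\sigma\mu(\sigma)/u_\sigma\Big)^{-1}.$$

The state $x_0$ leads to $x_\sigma$ with probability $u\mu(\sigma)/u_\sigma$ and reward 0. A policy that remembers which constant action is better at $x_\sigma$ has $\mathbb EG^-\le u$, by Lemma 11(i).

Each nonterminal state can be visited at only one time, so we may assume $\pi\in\Pi$. Let $m_\sigma=2\cdot4^{|\sigma|}J_\sigma$, so that $m_\emptyset=1$. By (6), $m_{\sigma t}$ is a weighted average over $s$ of the numbers

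$$e^{-st\eta}\big[m_\sigma+2\pi(-s|x_\sigma)\cosh f_\sigma\big].$$

In particular, $m_{\sigma t}\ge e^{-\eta}m_\sigma$. Now suppose that $m_\sigma\le\Lambda$, and choose $s$ with $\pi(s|x_\sigma)\ge1/2$. The number associated with $-s$ is at least $e^{-\eta}(m_\sigma+1)\ge e^\eta m_\sigma$. Hence $m_{\sigma t}\ge e^{-st\eta}m_\sigma$, where $s$ does not depend on $t$.

Let $g_\sigma=(\log(\Lambda/m_\sigma))^+$. Whether or not $m_\sigma\le\Lambda$, these bounds give

$$\tfrac12\big(g_{\sigma+}^2+g_{\sigma-}^2\big)\le g_\sigma^2+\eta^2.$$

For a uniformly random word of length $n$, it follows that

$$\mathbb Eg^2\le\log^2\Lambda+n\eta^2=\log^2\Lambda+\mathbb Ef^2.$$

Since $g^2\ge f^2+2|f|(g-|f|)$, we get $\mathbb E[|f|(g-|f|)]\le\frac12\log^2\Lambda$. Khintchine's inequality gives $\mathbb E|f|\ge\eta\sqrt{n/3}\ge\frac12\log^2\Lambda$. Therefore $\mathbb E_\mu[g-|f|]\le1$.

Now $J_\sigma/u_\sigma=m_\sigma e^{|f_\sigma|}\ge\Lambda e^{|f_\sigma|-g_\sigma}$. By Lemma 11(ii) and Jensen's inequality, the return of $\pi$ from $x_0$ satisfies

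$$\mathbb EG^-\ge\frac u8\,\mathbb E_\mu[J_\sigma/u_\sigma]\ge\frac{u\Lambda}{8e}.$$

Take $\varepsilon=u/R(x_0)$. Since $\frac128^{-n}\le u\le\frac124^{-n}$, we have $\log(1/\varepsilon)=\Theta(n)=\Theta(\Lambda^2\log^4\Lambda)$, and the claim follows. ∎

## 7. Conclusion

One extra number per state, computed by value iteration, yields a stationary deterministic policy whose true risk premium is within a logarithmic factor of the history-dependent optimum. The guarantee holds at all states and risk levels, and does not need a balanced MDP. Among stationary policies that serve all states, the logarithm cannot be improved.

Two gaps remain. For small $\alpha$, the upper and lower bounds differ by a factor $\log(e/\alpha)$. For a single known initial state, the worst-case loss factor of Markov policies lies between $\log(1/\delta^*)^{1/2-o(1)}$ and $O(\log(1/\delta^*))$, and we do not determine its exact order.

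## Appendix A. A pathwise Davis inequality

The following is a version of the inequality of Davis (1970) for submartingales. Its proof follows the pathwise method of Beiglböck and Siorpaes (2015).

**Lemma 14.** *In the setting of Section 4, $\mathbb E|S|\le\mathbb ES+4\,\mathbb E\big(\sum_td_t^2\big)^{1/2}$.*

*Proof.* Let $q_t=\sum_{k<t}d_k^2$ and $N_t=\sqrt{S_t^2+q_t}$. Put $\theta_t=S_t/N_t$, with $0/0=0$, and $z_t=N_{t+1}-N_t-\theta_td_t$. We claim that

$$z_t\le4\big(\sqrt{q_{t+1}}-\sqrt{q_t}\big).\tag{8}$$

We may assume $z_t>0$, which forces $d_t\ne0$. We have $N_{t+1}^2=N_t^2+2S_td_t+2d_t^2$. If $N_t>0$, concavity of the square root gives $z_t\le d_t^2/N_t$. Hence $z_t\sqrt{q_t}\le d_t^2$, which also holds if $N_t=0$.

The triangle inequality gives $N_{t+1}\le N_t+\sqrt2|d_t|$, so $z_t\le(1+\sqrt2)|d_t|$. Consequently $z_t^2q_{t+1}=z_t^2q_t+z_t^2d_t^2\le9d_t^4$. Adding the two bounds,

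$$z_t\big(\sqrt{q_t}+\sqrt{q_{t+1}}\big)\le4d_t^2=4(q_{t+1}-q_t),$$

which is (8).

Summing (8) yields $|S|\le\sum_t\theta_td_t+4\sqrt{q_\infty}$. Since $\theta_t\le1$ is known at time $t$ and $\mathbb E_td_t\ge0$, the sum has expectation at most $\mathbb ES$. ∎
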